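# Fast Proximal Splitting of Saddle-Point Sums in Constant Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-SAGA, like other splitting methods that handle $n$ non-smooth terms at a $1/k$ rate, stores a vector for each term. In minimization, this table can be replaced by smoothing and momentum. For general convex-concave sums, known methods with a bounded number of stored vectors need on the order of $1/\epsilon^2$ steps. We show that bounded memory suffices for every exponent above the optimal one. For each integer $J\ge1$, our method stores $3J+O(1)$ vectors, independently of both $n$ and $\epsilon$, and reaches duality gap $\epsilon$ with $\tilde O(n+\sqrt n\,\epsilon^{-1-1/J})$ proximal operations. With unlimited memory, $\Omega(n+\sqrt n/\epsilon)$ operations are still necessary at high accuracy. Under strong monotonicity and cocoercivity the method comes equally close to the accelerated linear rate. It also extends to arbitrary maximal monotone operators that are accessed through convex representing functions.

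## Introduction

We consider convex-concave finite sums

$$\min_{x'\in Z'}\ \max_{x''\in Z''}\ f(x',x'')=\frac1n\sum_{i=1}^n f_i(x',x''),$$

where $Z=Z'\times Z''\subseteq\mathbb R^d$ is nonempty, closed and convex. Each $f_i$ is continuous, convex in $x'$ and concave in $x''$. No smoothness is assumed, even in the coupling between the two blocks. For example, $f_i$ may be the value of a second-stage game in scenario $i$.

Subgradient methods need on the order of $1/\epsilon^2$ steps for such problems. Splitting methods reduce this to $1/\epsilon$ by using the proximal operator of each term. They include ADMM, progressive hedging, and Point-SAGA (Defazio, 2016; Luo et al., 2019). All of them maintain a table of about $n$ dual vectors. For iterations that use each resolvent once, the minimal lifting theorems show that $n-1$ vectors are necessary (Ryu, 2020; Malitsky and Tam, 2023).

In minimization one can avoid the table by smoothing each term and applying an accelerated gradient method (Woodworth and Srebro, 2016). For saddle-point problems, smoothing followed by a standard first-order method leads back to $1/\epsilon^2$.

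We show that a fixed number of vectors is enough to get arbitrarily close to the $1/\epsilon$ rate. To our knowledge, no earlier method improves on the exponent $2$ for this class with memory bounded independently of $n$ and $\epsilon$.

The method rests on one observation. The best table for a given primal point is the solution of a *convex minimization* problem. It can therefore be found at an accelerated rate, and it is described by one additional vector. So the method can repeatedly discard its dual history and rebuild a table that is essentially as good.

## 1 Algorithm

We write vectors as $x=(x',x'')$. The oracle is the one used by Point-SAGA for saddle-point problems:

$$\operatorname{prox}_i^{\lambda}(x)=\arg\min_{u'\in Z'}\max_{u''\in Z''}\Big\{\lambda f_i(u',u'')+\tfrac12\|u'-x'\|^2-\tfrac12\|u''-x''\|^2\Big\}.$$

A step size $\gamma$ enters only through the replacement of each $f_i$ by $\gamma f_i$. We describe the method after this scaling.

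A *table* is a list $b=(b_1,\dots,b_n)$ of vectors, and $\bar b$ is its mean. A *state* is a pair $w=(x,b)$. Given a state and a number $t>0$, define for $a\in\mathbb R^d$

$$z_i=\operatorname{prox}_i^{1/t}(a+b_i/t),\qquad g_i=b_i+t(a-z_i),\qquad e(a)=a-x+t\bar g. \tag{1}$$

The method solves the equation $e(a)=0$. Doing so gives accuracy of order $1/t$ in the original problem.

Its basic operation is a *crossed step*, which exchanges blocks between two points $a$ and $y$:

$$
\begin{aligned}
p&=\operatorname{prox}_i^{1/t}\big((y',a'')+b_i/t\big), & r&=\operatorname{prox}_i^{1/t}\big((a',y'')+b_i/t\big),\\
z_i(a,y)&=(r',p''), & g_i(a,y)&=b_i+t\big(y-(p',r'')\big).
\end{aligned} \tag{2}
$$

At $y=a$ this reduces to (1). The map $e$ is not a gradient in general. However, for fixed $a$, the map

$$y\mapsto y-x+t\,\bar g(a,y)$$

is the gradient of a smooth, strongly convex finite sum $P_a$ (Lemma 3). We call its minimizer the *best response* to $a$.

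---

**Algorithm 1**

Given $J\ge1$, $t>0$ and a state $w=(x,b)$, fix

$$K=\max\{2,(t/\sqrt n)^{1/J}\},\qquad q=1/K,\qquad N=\lceil 2K\ln(4K)\rceil .$$

Start from $a=x$. Apply $a\leftarrow\operatorname{Solve}(J,w,t,a)$ a total of $\lceil\log_2(1+t^2)\rceil$ times, and return $a$.

**Solve**$(j,w,t,a)$, where $w=(x,b)$ and $\ell=1+t^2$:

If $j=1$, run $\lceil\log_2(4K\ell^2)\rceil$ SVRG epochs on $e=0$ from $a$, and return the result.

If $j\ge2$, repeat the following $N$ times, and then return $a$.

1. Run Katyusha on $P_a$ from $y=a$, for enough steps to divide the expected suboptimality by $4K\ell$. Call the result $y$.
2. Compute $\tilde x=x-(1-q)t\,\bar g(a,y)$. Define, without storing it, the table
$$\tilde b_i=b_i+(1-q)t\big(a-z_i(a,y)\big).$$
3. Compute $\tilde a=\operatorname{Solve}\big(j-1,(\tilde x,\tilde b),qt,a\big)$.
4. Set $a\leftarrow(1-q)a+q\tilde a$, and discard $y$, $\tilde x$ and $\tilde a$.

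---

Table entries are recomputed whenever they are needed. The table $\tilde b$ depends only on $b$ and the current pair $(a,y)$, so no history accumulates. Apart from oracle calls, the method only exchanges blocks and forms linear combinations with predetermined coefficients.

Suppose each $f_i$ is $G$-Lipschitz and $Z$ lies within distance $R$ of the starting point. The method then stores $3J+O(1)$ vectors and reaches expected duality gap $\epsilon$ after

$$\tilde O\left(n+n\Big(\frac{GR}{\sqrt n\,\epsilon}\Big)^{1+1/J}\right) \tag{3}$$

proximal operations. Throughout, $\tilde O$ treats $J$ as fixed and hides logarithmic factors. Theorem 5 gives these explicitly. With $G=R=1$ the bounds are as follows.

| | Stored vectors | Proximal operations |
|---|---|---|
| $J=1$ (smoothing and SVRG) | $O(1)$ | $\tilde O(n+\epsilon^{-2})$ |
| $J=2$ | $O(1)$ | $\tilde O(n+n^{1/4}\epsilon^{-3/2})$ |
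| $J=\lceil1/\theta\rceil$, any $\theta\in(0,1)$ | $O(1/\theta)$ | $\tilde O(n+\sqrt n\,\epsilon^{-1-\theta})$ |
| Lower bound | unlimited | $\Omega(n+\sqrt n\,\epsilon^{-1})$ |

The lower bound is due to Woodworth and Srebro (2016). It holds for all randomized algorithms with proximal and subgradient access, when $n\ge2$, the dimension is large, and $\epsilon$ is below a constant multiple of $1/\sqrt n$. It concerns minimization, which is the special case with no second block.

## 2 Relation to other approaches

Let $A_i$ be the monotone operator associated with $f_i$. A Point-SAGA step on term $i$ from the state $(x,b)$ solves

$$z_i=x-\gamma\big[(g_i-b_i)+\bar b\,\big],\qquad g_i\in A_i(z_i).$$

Eliminating $a$ from $e(a)=0$ gives

$$z_i=x-\big[t^{-1}(g_i-b_i)+t\bar g\,\big],\qquad g_i\in A_i(z_i),\qquad i=1,\dots,n.$$

In the second system the mean is also implicit, so one step can be arbitrarily long. It is a step of the proximal method of multipliers (Rockafellar, 1976). The equation $e(a)=0$ has condition number $1+t^2$, and SVRG solves it with $\tilde O(n+t^2)$ operations. Our contribution is to bring the dependence on $t$ close to linear in bounded memory.

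If there is no second block, then $g_i(a,y)$ does not depend on $a$, and a single best response solves $e=0$. This recovers the smoothing approach to minimization.

### Splitting methods and memory

Product-space ADMM has a $1/k$ ergodic rate (He and Yuan, 2012). It stores a multiplier for every term, as does progressive hedging (Rockafellar and Sun, 2019). The lifting bounds of Ryu (2020), Malitsky and Tam (2023) and Morin et al. (2022) concern the iteration of a single map whose fixed points encode exact solutions. Our parameters depend on the target accuracy, so these bounds do not apply.

Among methods without a table, stochastic subgradient descent has complexity $O(\epsilon^{-2})$ (Nemirovski et al., 2009). Variance-reduced saddle-point methods require Lipschitz gradients (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022). On smoothed terms their bounds are again at least of order $\epsilon^{-2}$. The table-free proximal method of Sadiev et al. (2024) needs a similarity assumption. Accelerated mirror-prox (Chen et al., 2017) allows separable non-smooth parts to be smoothed efficiently, but needs a Lipschitz coupling operator.

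### Origins of the analysis

Representations of monotone operators by saddle functions and convex functions go back to Krauss (1985) and Fitzpatrick (1988). Our function $Q$ below is the error measure of Solodov and Svaiter (1999), and its convexity underlies the self-dual variational principles of Ghoussoub (2009). Hofbauer and Sorin (2006) used the duality gap as a Lyapunov function for best-response dynamics. Solving a rescaled subproblem and then averaging appears in contracting proximal methods (Doikov and Nesterov, 2020). Recomputing table entries from a snapshot is the idea behind SVRG (Johnson and Zhang, 2013).

## 3 Theory

### 3.1 Proximal operator bounds

We work with maximal monotone operators $A_1,\dots,A_n$ on $\mathbb R^d$, and put $\operatorname{prox}_i^\lambda=(I+\lambda A_i)^{-1}$. The pairs in (1) then satisfy $g_i\in A_i(z_i)$.

A *representation* of $A_i$ is a closed convex function $\varphi_i:\mathbb R^d\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ such that

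$$\varphi_i(z,g)\ge\langle z,g\rangle,\qquad\text{with equality whenever } g\in A_i(z).$$

The scaled operator $\gamma A_i$ is represented by $\gamma\varphi_i(z,g/\gamma)$. In this generality we define the crossed step $(z_i(a,y),g_i(a,y))$ as the unique minimizer of

$$\Lambda_i(z,g;y)=t\varphi_i(z,g)-t\langle g,y\rangle+\tfrac12\|b_i+t(a-z)\|^2+\tfrac12\|g-b_i\|^2. \tag{4}$$

For a convex-concave term, write $F_i(z,u)=f_i(z',u'')-f_i(u',z'')$. Its operator is

$$A_i(z)=\{g:\ F_i(v,z)\ge\langle g,v-z\rangle\ \text{ for all } v\in Z\},\qquad z\in Z. \tag{5}$$

This operator is maximal monotone, and its resolvent is the proximal operator of Section 1 (Rockafellar, 1970). The next two propositions are proved in the appendices.

**Proposition 1 (Crossed steps).** *For a convex-concave term, the function*

$$\varphi_i(z,g)=\sup_{u\in Z}\{\langle g,u\rangle+F_i(z,u)\}\quad(z\in Z),\qquad \varphi_i(z,g)=+\infty\quad(z\notin Z),$$

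*represents $A_i$. With this representation, the minimizer of (4) is given by (2).*

**Proposition 2 (The innermost solver).** *Let $\ell=1+t^2$. The map $e$ is $\ell$-Lipschitz and has a unique zero $a^*$. The function $\psi(a)=\langle e(a),a-a^*\rangle$ satisfies*

$$\ell^{-1}\|e(a)\|^2\le\psi(a)\le\|e(a)\|^2 .$$

*One SVRG epoch, as specified in Appendix B, reduces $\psi$ by at least half in expectation. It uses $O(n+\ell)$ single-term evaluations of (1) and stores $O(1)$ vectors.*

We also use the following result of Allen-Zhu (2018, Theorem 2.1). Let $P(y)=\frac12\|y-x\|^2+\frac1n\sum_i h_i(y)$, where each $h_i$ is convex and $\ell$-smooth. Given $y^0$ and $\rho\in(0,\frac12]$, Katyusha returns $y$ with

$$E[P(y)-\min P]\le\rho\,(P(y^0)-\min P)$$

after $O((n+\sqrt{n\ell})\log(1/\rho))$ evaluations of single gradients $\nabla h_i$. It stores $O(1)$ vectors.

### 3.2 Notation

Tables carry the inner product $\langle b,c\rangle=\frac1n\sum_i\langle b_i,c_i\rangle$. We identify a vector with the corresponding constant table. States carry the norm $\|(x,b)\|^2=\|x\|^2+\|b\|^2$.

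A *triple* $\xi=(a,z,g)$ consists of a vector $a$ and tables $z,g$ for which $\varphi(z,g)=\frac1n\sum_i\varphi_i(z_i,g_i)$ is finite.

| Notation | Definition | Role |
|---|---|---|
| $\omega(\xi)$ | $(a,g)$ | State of the triple |
| $M(\xi)$ | $(\bar g,\ z-a)$ | Optimality and consensus residuals |
| $\delta(\xi)$ | $\varphi(z,g)-\langle z,g\rangle\ge0$ | Error in $g_i\in A_i(z_i)$ |
| $Q_{w,t}(\xi)$ | $t\delta(\xi)+\frac12\lVert\omega(\xi)+tM(\xi)-w\rVert^2$ | Error of the triple |
| $V_{w,t}(a)$ | $\min_{z,g}Q_{w,t}(a,z,g)$ | Lyapunov function |

Since $\langle\omega(\xi),M(\xi)\rangle=\langle z,g\rangle$, expanding the square cancels the only non-convex term:

$$Q_{w,t}(\xi)=t\varphi(z,g)-t\langle w,M(\xi)\rangle+\tfrac{t^2}2\|M(\xi)\|^2+\tfrac12\|\omega(\xi)-w\|^2. \tag{6}$$

For fixed $w$, $t$ and $a$, define

$$h_i(y)=-\min_{z,g}\Lambda_i(z,g;y),\qquad P_a(y)=\tfrac12\|y-x\|^2+\frac1n\sum_{i=1}^n h_i(y),$$

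and let $\xi_y=(a,z(a,y),g(a,y))$. The following lemma reduces the minimization over tables in $V$ to a minimization over the single vector $y$.

**Lemma 3 (Rebuilding the table).** *Each $h_i$ is convex and $t^2$-smooth, with $\nabla h_i(y)=t\,g_i(a,y)$. The minimum defining $V_{w,t}(a)$ is attained. With $\ell=1+t^2$,*

$$V_{w,t}(a)=P_a(a)-\min P_a, \tag{7}$$

$$Q_{w,t}(\xi_y)\le V_{w,t}(a)+\ell\,\big(P_a(y)-\min P_a\big)\quad\text{for every } y, \tag{8}$$

$$\frac1{2\ell}\|e(a)\|^2\le V_{w,t}(a)\le\frac12\|e(a)\|^2. \tag{9}$$

*Proof.* Up to a term independent of $(z,g)$, the function (4) equals

$$t\varphi_i(z,g)+\tfrac12\|tz-(b_i+ta)\|^2+\tfrac12\|g-(b_i+ty)\|^2 .$$

Minimizing it is a convex proximal step in the variables $(tz,g)$. By non-expansiveness, $g_i(a,y)$ is $t$-Lipschitz in $y$. The function $h_i$ is a supremum of affine functions of $y$, and $t\,g_i(a,y)$ is a subgradient at $y$. This subgradient is continuous in $y$, so it is the gradient. Thus $P_a$ is $1$-strongly convex and $\ell$-smooth, with $\nabla P_a(y)=y-x+t\bar g(a,y)$.

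Put $C=\frac12\|a-x\|^2-\frac12\|b\|^2$. Completing squares in (6) gives, for all $y$, $z$ and $g$,

$$Q_{w,t}(a,z,g)=C+\frac1n\sum_i\Lambda_i(z_i,g_i;y)-\tfrac12\|y-x\|^2+\tfrac12\|y-x+t\bar g\|^2 .$$

It follows that

$$Q_{w,t}(a,z,g)\ge C-P_a(y),\qquad Q_{w,t}(\xi_y)=C-P_a(y)+\tfrac12\|\nabla P_a(y)\|^2 .$$

Taking $y$ to be the minimizer of $P_a$ shows that $V_{w,t}(a)=C-\min P_a$, and that this value is attained. Smoothness gives $\frac12\|\nabla P_a(y)\|^2\le\ell(P_a(y)-\min P_a)$, which proves (8).

At $y=a$ we have

$$\Lambda_i(z,g;a)=t\big(\varphi_i(z,g)-\langle z,g\rangle\big)+\tfrac12\|b_i+t(a-z)-g\|^2+\tfrac12\|b_i\|^2 .$$

The first two terms are non-negative, and both vanish at the pair in (1). That pair is therefore the minimizer. Hence $P_a(a)=C$ and $\nabla P_a(a)=e(a)$. The first identity gives (7). The second, together with smoothness and strong convexity of $P_a$, gives (9). ∎

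### 3.3 Main result

**Theorem 4 (Descent through a shorter step).** *Let $q\in(0,1)$, let $\xi$ be a triple, and set $\tilde w=w-(1-q)tM(\xi)$. Then*

$$Q_{\tilde w,qt}(\xi)\le Q_{w,t}(\xi). \tag{10}$$

*Moreover, every triple $\tilde\xi$ satisfies*

$$Q_{w,t}\big((1-q)\xi+q\tilde\xi\big)\le(1-q)\,Q_{w,t}(\xi)+Q_{\tilde w,qt}(\tilde\xi). \tag{11}$$

*Proof.* We have $\omega(\xi)+qtM(\xi)-\tilde w=\omega(\xi)+tM(\xi)-w$. So the squared terms on the two sides of (10) agree, and the inequality follows from $\delta(\xi)\ge0$.

For (11), write

$$W=\omega(\xi)-w,\qquad U=tM(\xi),\qquad \Phi=t\varphi(z,g)-\langle w,U\rangle .$$

Define $\tilde W$, $\tilde U$ and $\tilde\Phi$ from $\tilde\xi$ by the same formulas, with the same $w$ and $t$. Equation (6) gives

$$
\begin{aligned}
Q_{w,t}(\xi)&=\Phi+\tfrac12\|U\|^2+\tfrac12\|W\|^2,\\
Q_{\tilde w,qt}(\tilde\xi)&=q\tilde\Phi+q(1-q)\langle U,\tilde U\rangle+\tfrac{q^2}2\|\tilde U\|^2+\tfrac12\|\tilde W+(1-q)U\|^2 .
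\end{aligned}
$$

The maps $\omega$ and $M$ are linear and $\varphi$ is convex. So the left side of (11) is at most

$$(1-q)\Phi+q\tilde\Phi+\tfrac12\|(1-q)U+q\tilde U\|^2+\tfrac{1-q}2\|W\|^2+\tfrac q2\|\tilde W\|^2 .$$

Subtracting this from the right side of (11) leaves

$$\tfrac{q(1-q)}2\|U\|^2+\tfrac12\|\tilde W+(1-q)U\|^2-\tfrac q2\|\tilde W\|^2=\tfrac{1-q}2\|\tilde W+U\|^2\ \ge\ 0 . \qquad∎$$

**Theorem 5 (Accuracy, memory and cost).** *Let each $A_i$ be maximal monotone with a representation $\varphi_i$. Suppose the entries of the initial table $b$ can be evaluated on demand, and put $\ell=1+t^2$. Algorithm 1 returns $a$ with*

$$E\|e(a)\|^2\le\ell^{-2}\|e(x)\|^2 .$$

*It stores $3J+O(1)$ vectors and $O(J)$ scalars. The number of crossed steps and evaluations of entries of $b$ is*

$$O\Big(J\,n\,K^{J+1}\,(3\ln 4K)^{J-1}\ln^2(4K\ell)\Big)=\tilde O\Big(n+n\,(t/\sqrt n)^{1+1/J}\Big). \tag{12}$$

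*For convex-concave terms, each crossed step consists of two proximal operations.*

*Proof.* **Accuracy.** We show by induction on $j$ that, for all arguments $w,t,a$, the output $a^+$ of $\operatorname{Solve}(j,w,t,a)$ satisfies

$$E\,V_{w,t}(a^+)\le\tfrac q4\,V_{w,t}(a). \tag{13}$$

In this part, $\ell=1+t^2$ refers to the call under consideration.

For $j=1$, Proposition 2 and (9) give $V\le\frac\ell2\psi$ and $\psi\le2\ell V$. After $m$ epochs we therefore have $EV(a^+)\le\ell^22^{-m}V(a)$. The prescribed number of epochs gives (13).

Let $j\ge2$, and consider one iteration of the loop, conditioned on its starting point $a$. By (7), (8) and the accuracy required in step 1,

$$E\,Q_{w,t}(\xi_y)\le(1+\tfrac q4)\,V_{w,t}(a). \tag{14}$$

Now condition on $y$ as well. The state in step 2 is $\tilde w=w-(1-q)tM(\xi_y)$. By the induction hypothesis, the definition of $V$, and (10),

$$E\,V_{\tilde w,qt}(\tilde a)\le\tfrac q4V_{\tilde w,qt}(a)\le\tfrac q4Q_{\tilde w,qt}(\xi_y)\le\tfrac q4Q_{w,t}(\xi_y).$$

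Let $\tilde\xi$ be a triple attaining $V_{\tilde w,qt}(\tilde a)$. It is used only in the analysis. The first component of $(1-q)\xi_y+q\tilde\xi$ is the new iterate $a^{\rm new}=(1-q)a+q\tilde a$. Hence (11) gives

$$E\,V_{w,t}(a^{\rm new})\le(1-q)Q_{w,t}(\xi_y)+E\,V_{\tilde w,qt}(\tilde a)\le(1-\tfrac{3q}4)\,Q_{w,t}(\xi_y).$$

Averaging over $y$ with (14) yields $EV_{w,t}(a^{\rm new})\le(1-\frac q2)V_{w,t}(a)$. Since $(1-\frac q2)^N\le\frac q4$, this proves (13).

At the top level, $q/4\le1/8$, so $\lceil\log_2\ell\rceil$ calls reduce the expected value of $V$ by at least the factor $\ell^{3}$. Applying (9) at both ends gives the claimed accuracy.

**Memory.** While a level waits for its recursive call, it holds the three vectors $a$, $y$ and $\tilde x$. To obtain entry $i$ of the current table, start from the initial entry $b_i$ and apply the formula in step 2 once for each waiting level, from the top down. Each application overwrites the previous entry and uses one crossed step. This takes $O(1)$ working vectors. Only the innermost active level runs SVRG or Katyusha or accumulates a mean, which takes $O(1)$ further vectors.

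**Cost.** Evaluating a single term at any level takes at most $J$ crossed steps and one entry of the initial table. Let $C_j$ bound the number of single-term evaluations in a call at level $j$, and put $\lambda=\ln(4K\ell)$ for the top-level $\ell$.

The step length at level $j$ is $t_j=tK^{j-J}\le\sqrt n\,K^j$. The bounds for SVRG and Katyusha, including the pass in step 2, give

$$C_1\le c\,nK^2\lambda,\qquad C_j\le N\big(C_{j-1}+c\,nK^j\lambda\big)$$

for an absolute constant $c$. Since $N\ge2K$,

$$C_J\le c\,n\lambda K^2N^{J-1}\Big(1+\sum_{j=2}^J(K/N)^{j-2}\Big)\le3c\,n\lambda K^2N^{J-1}.$$

Finally, $N\le3K\ln(4K)$, and there are $O(\lambda)$ top-level calls. This proves (12). ∎

The first consequence requires neither smoothness nor boundedness.

**Corollary 6 (Operator splitting).** *Suppose $g_i^*\in A_i(x^*)$ and $\sum_ig_i^*=0$, and let $D=\|w-(x^*,g^*)\|$. At the output $a$ of Algorithm 1, the pairs $g_i\in A_i(z_i)$ given by (1) satisfy*

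$$E\Big[\,t^2\big(\|\bar g\|^2+\|z-a\|^2\big)+2t\,\langle z-x^*,g-g^*\rangle\Big]\le4D^2 . \tag{15}$$

*In particular, both residuals are at most $2D/t$ in root mean square.*

*Proof.* Write $w^*=(x^*,g^*)$. For any $a$, the triple given by (1) satisfies $\omega+tM=w+(e(a),0)$. Since $\bar g^*=0$,

$$\langle M,\omega-w^*\rangle=\langle z-x^*,g-g^*\rangle\ge0 .$$

Expanding $\|\omega-w^*+tM\|^2$ therefore gives

$$t^2\|M\|^2+2t\langle z-x^*,g-g^*\rangle\le\big(D+\|e(a)\|\big)^2 . \tag{16}$$

At $a=a^*$ this shows $\|x-a^*\|=t\|\bar g\|\le D$. Hence $\|e(x)\|\le\ell D$, and Theorem 5 gives $E\|e(a)\|^2\le D^2$ at the output. Taking expectations in (16) proves (15). ∎

Next we assume the two properties on which the analysis of Point-SAGA rests: for all $u,v\in\mathbb R^d$,

$$\langle A_i(u)-A_i(v),u-v\rangle\ge\max\Big\{\mu\|u-v\|^2,\ \tfrac1L\|A_i(u)-A_i(v)\|^2\Big\}. \tag{17}$$

We measure progress with the Lyapunov function used by Defazio (2016),

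$$T(x)=\|x-x^*\|^2+\frac1{\mu L}\cdot\frac1n\sum_i\|A_i(x)-A_i(x^*)\|^2 .$$

**Corollary 7 (Smooth case).** *Suppose each $A_i:\mathbb R^d\to\mathbb R^d$ satisfies (17) with $\mu>0$ and can also be evaluated directly. Let $\kappa=L/\mu$. Run Algorithm 1 with $\gamma=1/\sqrt{\mu L}$, $t=20\sqrt\kappa$ and $b_i=\gamma A_i(x)$. Then $E\,T(a)\le\frac12T(x)$. Restarting from the output reduces the expected value of $T$ by a factor $\epsilon\le\frac12$ using*

$$\tilde O\Big(\big(n+\sqrt{n\kappa}\,(\kappa/n)^{1/(2J)}\big)\log\frac1\epsilon\Big)$$

*oracle calls and $3J+O(1)$ vectors. The hidden factors do not depend on $\epsilon$.*

*Proof.* Let $s=\sqrt\kappa\ge1$. After scaling, (17) holds with $\mu=1/s$ and $L=s$, so each operator is $s$-Lipschitz. Also $D^2=T(x)$. Write $A(a)$ for the table $(A_i(a))_i$. By (17) and (15),

$$
\begin{aligned}
E\big[\|z-x^*\|^2+\|g-g^*\|^2\big]&\le2s\,E\langle z-x^*,g-g^*\rangle\le4sD^2/t,\\
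E\big[\|a-z\|^2+\|A(a)-g\|^2\big]&\le2s^2\,E\|a-z\|^2\le8s^2D^2/t^2 .
\end{aligned}
$$

Thus $E\,T(a)\le(8s/t+16s^2/t^2)D^2\le\frac12T(x)$. Each restart keeps only the new point, and its cost is given by (12). ∎

Finally we prove the bound (3). The duality gap of $z\in Z$ is

$$\operatorname{gap}(z)=\sup_{u\in Z}\{f(z',u'')-f(u',z'')\}.$$

**Theorem 8 (Non-smooth case).** *Suppose each $f_i$ is convex-concave and $G$-Lipschitz on $Z$, and that $Z$ lies within distance $R$ of $x^0\in Z$. Run Algorithm 1 from $w=(x^0,0)$ with $\gamma=R/G$ and $t=3GR/(2\epsilon)$. Let $\bar z$ be the mean of the points $z_i$ given by (1) at the output. Then $\bar z\in Z$ and*

$$E\,\operatorname{gap}(\bar z)\le\epsilon .$$

*The method stores $3J+O(1)$ vectors, and the number of proximal operations is bounded by (3).*

*Proof.* Each $z_i$ lies in $Z$, so $\bar z\in Z$. We work with the scaled terms, which are $R$-Lipschitz. Then $F_i(\cdot,u)$ is $\sqrt2R$-Lipschitz for each $u\in Z$.

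By (5) and antisymmetry of $F_i$, we have $F_i(z_i,u)\le\langle g_i,z_i-u\rangle$. Since $b=0$, we also have $z_i=a-g_i/t$, and so $\|z-\bar z\|\le\|z-a\|=\|g\|/t$. Consequently,

$$\frac tn\sum_iF_i(\bar z,u)\le\langle t\bar g,a-u\rangle-\|g\|^2+\sqrt2R\,\|g\| .$$

The last two terms sum to at most $R^2/2$. For the first, $t\bar g=e(a)+x^0-a$ gives

$$\langle t\bar g,a-u\rangle\le\tfrac14\|e(a)+x^0-u\|^2\le\tfrac12\|e(a)\|^2+\tfrac12R^2 .$$

Taking the supremum over $u$ and undoing the scaling,

$$\gamma t\,\operatorname{gap}(\bar z)\le R^2+\tfrac12\|e(a)\|^2 .$$

At the starting point, $e(x^0)=\frac{t^2}n\sum_i\big(x^0-\operatorname{prox}_i^{1/t}(x^0)\big)$ has norm at most $t^2R$. Theorem 5 therefore gives $E\|e(a)\|^2\le R^2$. Hence $E\operatorname{gap}(\bar z)\le3R^2/(2\gamma t)=\epsilon$. Computing $\bar z$ takes one further pass, so the cost follows from (12). ∎

## 4 Implementation

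**Deterministic passes.** The inner solvers can be replaced by deterministic ones. For step 1, Nesterov's method reaches the required accuracy in $O(\sqrt\ell\log(4K\ell))$ passes (Nesterov, 2004). At level 1, Proposition 2 shows that the iteration $a\leftarrow a-e(a)/\ell$ decreases $\|a-a^*\|^2$ by at least $\psi(a)/\ell\ge\|a-a^*\|^2/\ell$. So $O(\ell\log(4K\ell))$ passes give (13).

With $K=\max\{2,t^{1/J}\}$, the cost recursion of Theorem 5 then counts passes, with $n$ replaced by $1$. Duality gap $\epsilon$ is reached in $\tilde O(1+(GR/\epsilon)^{1+1/J})$ passes over the terms, in any order. In a distributed implementation, each worker receives $O(J)$ vectors per round, returns one vector, and keeps no state between rounds.

**Other monotone operators.** Every maximal monotone operator has a representation, namely its Fitzpatrick function

$$\sup_{u,\ v\in A_i(u)}\{\langle z,v\rangle+\langle u,g\rangle-\langle u,v\rangle\}.$$

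If $A_i=\partial h+S$ with $h$ closed, proper and convex and $S$ skew-symmetric, one can use $h(z)+h^*(g-Sz)$. Theorem 5 and its corollaries apply whenever the single-term convex problem (4) can be solved. For general operators this asks for more than the resolvent. We do not know whether resolvents alone suffice in that case.

**Limitations.** The analysis assumes exact arithmetic and exact oracles, and it does not count the oracle's own workspace. The logarithmic factors grow with $J$, so small values of $J$ are the most plausible in practice. We report no experiments. It remains open whether one fixed number of vectors can give the exponent $1$ itself.

## A Proximal operators

*Proof of Proposition 1.* We omit the index $i$. For each $u\in Z$, the function $\langle g,u\rangle+F(z,u)$ is continuous and convex on $Z\times\mathbb R^d$. Hence $\varphi$ is closed and convex.

Choosing $u=z$ gives $\varphi(z,g)\ge\langle z,g\rangle$. If $g\in A(z)$, then (5) gives $F(z,u)=-F(u,z)\le\langle g,z-u\rangle$ for every $u\in Z$, so equality holds. Thus $\varphi$ is a representation.

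Now take $p$, $r$, $z$ and $g$ from (2), and put

$$u=(p',r''),\qquad c=b+t(a-z).$$

Then $p=(u',z'')$ and $r=(z',u'')$. The optimality conditions for the two proximal operations are

$$(g',c'')\in A(u',z''),\qquad(c',g'')\in A(z',u'').$$

Varying one block at a time in (5), we obtain for all $v\in Z$

$$
\begin{aligned}
f(v',z'')-f(u',z'')&\ge\langle g',v'-u'\rangle, & f(z',u'')-f(z',v'')&\ge\langle g'',v''-u''\rangle,\\
f(v',u'')-f(z',u'')&\ge\langle c',v'-z'\rangle, & f(u',z'')-f(u',v'')&\ge\langle c'',v''-z''\rangle .
\end{aligned}
$$

The first row sums to $F(z,u)-F(z,v)\ge\langle g,v-u\rangle$. So $u$ attains the supremum defining $\varphi(z,g)$. The second row sums to $F(v,u)-F(z,u)\ge\langle c,v-z\rangle$. Therefore, for all $v\in Z$ and all $\hat g$,

$$\varphi(v,\hat g)\ge\langle\hat g,u\rangle+F(v,u)\ge\varphi(z,g)+\langle c,v-z\rangle+\langle u,\hat g-g\rangle .$$

This says that $(c,u)\in\partial\varphi(z,g)$. Since $c=b+t(a-z)$ and $u=y-(g-b)/t$, this is the optimality condition for (4). ∎

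## B Proofs for the innermost solver

*Proof of Proposition 2.* Write $e=\frac1n\sum_ie_i$, where

$$e_i(a)=a-x+t^2\big(I-\operatorname{prox}_i^{1/t}\big)(a+b_i/t).$$

The map $I-\operatorname{prox}_i^{1/t}$ is firmly non-expansive. If $a$ changes by $\alpha$, then $e_i(a)$ changes by $\alpha+\beta$, where $\langle\alpha,\beta\rangle\ge\|\beta\|^2/t^2$. By the Cauchy–Schwarz inequality,

$$\langle\alpha,\alpha+\beta\rangle\ge\|\alpha\|^2+\|\beta\|^2/t^2\ge\|\alpha+\beta\|^2/\ell .$$

So each $e_i$ is $1$-strongly monotone and $1/\ell$-cocoercive, and the same holds for their mean $e$. In particular, $e$ is $\ell$-Lipschitz and has a unique zero $a^*$.

Cocoercivity gives $\psi(a)\ge\|e(a)\|^2/\ell$. Strong monotonicity gives $\|a-a^*\|^2\le\psi(a)\le\|e(a)\|\,\|a-a^*\|$, and hence $\psi(a)\le\|e(a)\|^2$.

The rest follows the argument of Johnson and Zhang (2013). An epoch starts at $u_0=a$, computes $e(a)$, and takes the steps

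$$u_{k+1}=u_k-\frac{d_k}{5\ell},\qquad d_k=e_i(u_k)-e_i(a)+e(a),$$

with a fresh uniform index $i$ at each step. It returns $u_k$ for an index $k$ drawn in advance, uniformly from $\{0,\dots,m-1\}$, where $m=\lceil13\ell\rceil$.

Conditioned on $u_k$, we have $E\,d_k=e(u_k)$. Also,

$$d_k=\big[e_i(u_k)-e_i(a^*)\big]-\big[e_i(a)-e_i(a^*)-e(a)\big].$$

The second bracket is the centered version of $e_i(a)-e_i(a^*)$. Cocoercivity therefore gives $E\|d_k\|^2\le2\ell\,\psi(u_k)+2\ell\,\psi(a)$, and so

$$E\|u_{k+1}-a^*\|^2\le\|u_k-a^*\|^2-\frac8{25\ell}\psi(u_k)+\frac2{25\ell}\psi(a).$$

Summing over $k$ and using $\|a-a^*\|^2\le\psi(a)$,

$$\frac1m\sum_{k=0}^{m-1}E\,\psi(u_k)\le\Big(\frac{25\ell}{8m}+\frac14\Big)\psi(a)\le\frac12\psi(a).$$

The epoch makes at most $n+2m$ single-term evaluations. It stores $a$, $e(a)$, $u_k$ and $O(1)$ working vectors. ∎
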